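\documentclass[a4paper]{article}

\usepackage{geometry}
\usepackage{times}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{tool}{Theorem}
\renewcommand{\thetool}{A.\arabic{tool}}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Security Index of Expander Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Pan defined the security index of a graph as the fraction of its one-dimensional structure entropy that the best partition removes. They showed that the index of a connected $d$-regular graph is at least $2/d-o(1)$, and that the index of an expander is bounded away from $1$. Here we ask how secure an expander can be. Fix $d\geq 3$ and $\sqrt{d-1}\leq\mu<d-1$, and let $\lambda=\mu+(d-1)/\mu$. We consider growing simple $d$-regular graphs whose second largest adjacency eigenvalue is at most $\lambda+o(1)$. We show that the limits of their security indices form exactly the interval $[2/d,\Psi_d(\mu)/d]$. Here $\Psi_d(\mu)$ is the supremum of the average degrees of the graphs of maximum degree at most $d$ whose non-backtracking walks grow at rate at most $\mu$. We approximate $\Psi_d(\mu)$ to any accuracy by linear programs, find it in closed form in infinitely many cases, and determine it up to $O(\mu^{-2})$ in all cases. For $d=3$ and $\lambda=2\sqrt2$, the interval is $[2/3,4/5]$. We also show that $\Psi_d(\mu)$ is the optimal bound on the average degree of sets of $o(n)$ vertices in these graphs, so that Kahale's bound $1+\mu$ is sharp if and only if $\mu$ is an integer. The main step is a characterization of the graphs whose finite covers can tile such expanders.
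\end{abstract}

\section{Introduction}\label{sec:int}

The entropy of Shannon \cite{S1948} assigns a number of bits to a probability distribution, and takes no account of relations among the outcomes. Structure entropy, introduced by Li and Pan \cite{LP2016}, does take account of them. The vertices of a graph are grouped into modules. To name the next vertex of a random walk, we name its position in its module, and we name the module only when the walk has just entered it. The number of bits saved by the best partition is the \emph{resistance} $\mathcal{R}(G)$. Its ratio to the cost without modules is the \emph{security index} $\theta(G)$. In \cite{LP2018}, these quantities are proposed as measures of the ability of a network to confine a virus, and graphs with a large index are called \emph{resistor graphs}.

Complete binary trees and grids have index $1-o(1)$. For a connected $d$-regular graph with conductance $\Phi(G)$ and fixed $d$, Li and Pan \cite{LP2018} give
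$$\frac2d-o(1)\leq\theta(G)\leq 1-\Phi(G).$$
The upper bound says that fast communication and confinement are in conflict; see also \cite{L2020}. It does not say how severe the conflict is. A network designer would want both properties, and so we ask: \emph{for a given degree and a given spectral gap, which security indices are possible?}

The closest earlier work concerns a single small set in an expander. Suppose that the second largest eigenvalue is at most $\lambda=\mu+(d-1)/\mu$, where $\mu\geq\sqrt{d-1}$. Kahale \cite{K1995} proved that a set of $o(n)$ vertices then induces average degree at most $1+\mu+o(1)$. Hsieh, McKenzie, Mohanty and Paredes \cite{HMMP2024} extended this to biregular graphs by bounding the non-backtracking spectral radius of small subgraphs; see also \cite{C2025}. In the other direction, Kahale \cite{K1995} and McKenzie and Mohanty \cite{MM2021} planted a small, poorly expanding set in a near-Ramanujan graph. Kamber and Kaufman \cite{KK2022} showed that Ramanujan graphs of degree $q^2+1$, for prime powers $q$, attain the bound $1+\sqrt{d-1}$ on sets of $O(\sqrt n)$ vertices.

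One dense set does not affect the security index. To reach the largest index, almost every vertex has to lie in a densest possible module, and the modules must have size $n^{o(1)}$. We prove the following, for fixed $d\geq3$ and $2\sqrt{d-1}\leq\lambda<d$. In each statement, the graphs are $d$-regular and have second largest eigenvalue at most $\lambda+o(1)$.

\begin{enumerate}
\item[(1)] The limits of the security index fill exactly the interval $[2/d,\Psi_d(\mu)/d]$ (Theorem \ref{thm:main}). The function $\Psi_d$ is given in Definition \ref{def:psi}, and involves neither entropy nor expansion.

\item[(2)] The expanders can be tiled by finite covers of a given graph of maximum degree at most $d$ if and only if its non-backtracking walks grow at rate at most $\mu$ (Theorem \ref{thm:tiling}).

\item[(3)] The optimal constant in Kahale's bound is $\Psi_d(\mu)$ (Corollary \ref{cor:kahale}). It is smaller than $1+\mu$ unless $\mu$ is an integer. We give a closed upper bound for it that is exact in infinitely many cases, and its expansion up to $O(\mu^{-2})$ (Theorem \ref{thm:values}). We also give linear programs that converge to it (Theorem \ref{thm:lp}).
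\end{enumerate}

Our bound for small sets follows the method of \cite{K1995,HMMP2024}. The relation between $\lambda$ and $\mu$ goes back to the cogrowth formula of Grigorchuk \cite{G1980}. Lifts that keep small pieces intact were used by Mohanty and O'Donnell \cite{MO2020}, and we analyze ours with the theorem of Bordenave and Collins \cite{BC2019}. A lift inherits all eigenvalues of its base, so the difficulty is to find a first expander that contains the prescribed spanning subgraph. We turn this into a question about the sum of a matrix and a permuted copy of its negative inverse. The finite free convolution of Marcus, Spielman and Srivastava \cite{MSS2018,MSS2022} then answers it without loss.

The paper is arranged as follows. In Section \ref{sec:def}, we give the definitions. In Section \ref{sec:growth}, we collect the facts on non-backtracking walks. In Section \ref{sec:upper}, we state the main theorem and prove the upper bound. In Section \ref{sec:tiling}, we prove the tiling theorem. In Section \ref{sec:lifts}, we complete the proof of the main theorem. In Section \ref{sec:values}, we evaluate $\Psi_d$. In Section \ref{sec:con}, we discuss what remains open. The appendix states the two main external tools.

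\section{Resistance and Security Index of Regular Graphs}\label{sec:def}

Graphs are finite and simple unless we say otherwise. We write $d_v$ for the degree of $v$, $\overline d(H)$ for the average degree of $H$, and $e(S)$ for the number of edges inside $S$. The adjacency and degree matrices of $H$ are $A_H$ and $D_H$. The second largest eigenvalue of $A_G$ is $\lambda_2(G)$. For symmetric matrices, $\preceq$ is the positive semidefinite order.

\begin{definition} (Resistance and security index, Li and Pan \cite{LP2016,LP2018}) Let $G$ be a connected graph with $m$ edges, and let $\mathcal{P}=\{X_1,\ldots,X_L\}$ be a partition of its vertices. Let $V_j$ be the sum of the degrees in $X_j$, and $g_j$ the number of edges that leave $X_j$. Then
$$\mathcal{R}^{\mathcal{P}}(G)=\sum_{j=1}^L\frac{V_j-g_j}{2m}\log_2\frac{2m}{V_j},\qquad
\mathcal{R}(G)=\max_{\mathcal{P}}\mathcal{R}^{\mathcal{P}}(G),\qquad
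\theta(G)=\frac{\mathcal{R}(G)}{\mathcal{H}^1(G)},$$
where $\mathcal{H}^1(G)$ is the Shannon entropy of the distribution $(d_v/2m)_v$.
\end{definition}

If $G$ is $d$-regular with $n$ vertices, then $\mathcal{H}^1(G)=\log_2n$, and so
\begin{equation}\label{eqn:theta}
\theta(G)=\max_{\mathcal{P}}\sum_{X\in\mathcal{P}}\frac{2e(X)}{dn}\cdot\frac{\ln(n/|X|)}{\ln n}.
\end{equation}

We fix $d\geq3$ and $2\sqrt{d-1}\leq\lambda<d$. Unless another range is stated, $\mu$ is defined by
$$\lambda=\mu+\frac{d-1}{\mu},\qquad \sqrt{d-1}\leq\mu<d-1.$$

\begin{definition} (Expander sequence) A \emph{$\lambda$-expander sequence} is a sequence of connected $d$-regular graphs $G_1,G_2,\ldots$ whose orders tend to infinity and which satisfy $\limsup_i\lambda_2(G_i)\leq\lambda$. It is \emph{near-Ramanujan} if $\lambda=2\sqrt{d-1}$. No condition is placed on the least eigenvalue.
\end{definition}

A walk is \emph{non-backtracking} if it never reverses its previous step. Let $A_H^{(\ell)}(v,w)$ be the number of such walks of length $\ell$ from $v$ to $w$. Let $W_\ell(H)$ be the sum of these numbers over all $v$ and $w$.

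\begin{definition}\label{def:psi} (Growth rate and extremal density) The \emph{growth rate} of $H$ is $\rho(H)=\limsup_\ell W_\ell(H)^{1/\ell}$. For any $\mu>1$, we define
$$\Psi_d(\mu)=\sup\{\overline d(H):\ H\text{ has maximum degree at most }d\text{ and }\rho(H)\leq\mu\}.$$
\end{definition}

For example, a $k$-regular graph has growth rate $k-1$. Passing to a subgraph does not increase the growth rate.

A \emph{cover} of a multigraph is a multigraph with a locally bijective map onto it, all fibres having the same size. Every finite multigraph has finite covers of arbitrarily large girth, and so it has simple covers. Passing to a finite cover preserves the average degree and $W_\ell/|V|$, and hence the growth rate.

\section{Growth Rate of Non-backtracking Walks}\label{sec:growth}

For a graph $H$, let
$$\Delta_H(u)=I-uA_H+u^2(D_H-I).$$
This is the matrix of the Ihara--Bass formula \cite{B1992}. The first lemma is standard.

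\begin{lemma}\label{lem:bethe} Let $0<u<1$.
\begin{enumerate}
\item[(1)] If $u\rho(H)<1$, then $\Delta_H(u)\succ0$ and $(1-u^2)\Delta_H(u)^{-1}=\sum_{\ell\geq0}u^\ell A_H^{(\ell)}$.
\item[(2)] If $u\rho(H)=1$, then $\Delta_H(u)$ is positive semidefinite and singular.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $A_H^{(2)}=A_H^2-D_H$, and $A_H^{(\ell)}=A_HA_H^{(\ell-1)}-(D_H-I)A_H^{(\ell-2)}$ for $\ell\geq3$. Hence $\Delta_H(z)\sum_\ell z^\ell A_H^{(\ell)}=(1-z^2)I$ as power series. If $u\rho(H)<1$, then the series converges on $[0,u]$, and $\Delta_H(z)$ is invertible there. Since $\Delta_H(0)=I$, this proves (1).

In (2), semidefiniteness follows by continuity. The series $\sum_\ell W_\ell z^\ell=(1-z^2)\one^T\Delta_H(z)^{-1}\one$ has nonnegative coefficients and radius of convergence $u$. By Pringsheim's theorem it is singular at $u$, so $\Delta_H(u)$ is not invertible.
\end{proof}

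Next we give a local certificate for the growth rate.

\begin{definition} (Labelling) Let $\mu>1$ and $u=1/\mu$. A \emph{$\mu$-labelling} of $H$ assigns a number $r_{vw}>0$ to each ordered pair of adjacent vertices, so that $r_{vw}r_{wv}=1$ and, for every $v$,
\begin{equation}\label{eqn:label}
\sum_{w\sim v}(r_{vw}-1)\leq(1-u)(\mu+1-d_v).
\end{equation}
\end{definition}

Inequality (\ref{eqn:label}) is equivalent to $\sum_wr_{vw}\leq\mu+(d_v-1)u$, and to $\sum_w(r_{vw}-u)\leq\mu-u$. A labelling of a multigraph lifts to each of its covers.

\begin{lemma}\label{lem:label} Let $\mu>1$ and $u=1/\mu$.
\begin{enumerate}
\item[(1)] If $H$ has a $\mu$-labelling whose labels all exceed $u$, then $\rho(H)\leq\mu$.
\item[(2)] If $\rho(H)\leq\mu$, then $H$ has a $\mu$-labelling with all labels in $[u,\mu]$.
\end{enumerate}
\end{lemma}

\begin{proof}
In a $\mu$-labelling, every ordered edge $vw$ satisfies
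\begin{equation}\label{eqn:step}
r_{vw}\sum_{w'\sim w,\ w'\neq v}(r_{ww'}-u)\leq r_{vw}(\mu-r_{wv})=\mu(r_{vw}-u).
\end{equation}

For (1), give the non-backtracking walk $e_1\cdots e_\ell$ the weight $r_{e_1}\cdots r_{e_{\ell-1}}(r_{e_\ell}-u)$. By (\ref{eqn:step}), the total weight grows by a factor of at most $\mu$ in each step. All labels exceed $u$, so the sum of the products $r_{e_1}\cdots r_{e_\ell}$ is $O(\mu^\ell)$. The products of a walk and of its reverse are reciprocal, and so they add up to at least $2$. Hence $W_\ell=O(\mu^\ell)$.

For (2), the matrix $\Delta_H(u)$ is positive semidefinite, and its off-diagonal entries are nonpositive. By the Perron--Frobenius theorem, applied to each component, there is a positive vector $f$ with $\Delta_H(u)f\geq0$ entrywise. Then $r_{vw}=f_w/f_v$ is a $\mu$-labelling. If an edge has a label less than $u$, then by (\ref{eqn:step}) so does some edge that follows it. This gives an infinite walk along which $f$ strictly decreases, which is impossible. So all labels are at least $u$, and by reciprocity they are at most $\mu$.
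\end{proof}

\begin{lemma}\label{lem:cont} (Continuity) If $1<\mu\leq\mu'$, then $\Psi_d(\mu)\leq\Psi_d(\mu')\leq(\mu'/\mu)\Psi_d(\mu)$.
\end{lemma}

\begin{proof}
The first inequality is clear. Let $H$ have maximum degree at most $d$ and $\rho(H)\leq\mu'$. Fix $0<p<\mu/\mu'$ and $\varepsilon>0$. Choose $\ell$ such that $p^\ell W_\ell(H)\leq\varepsilon\mu^\ell|V(H)|$. After passing to a cover, we may assume that the girth exceeds $\ell$.

Keep each edge independently with probability $p$. A non-backtracking walk of length $\ell$ survives with probability $p^\ell$. Call a vertex heavy if more than $\mu^\ell$ surviving walks of length $\ell$ start at it. The expected fraction of heavy vertices is at most $\varepsilon$. Delete all edges at heavy vertices. Now every vertex starts at most $\mu^\ell$ non-backtracking walks of length $\ell$, so the growth rate is at most $\mu$. The expected average degree is at least $p\,\overline d(H)-2d\varepsilon$. The lemma follows.
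\end{proof}

\section{Resistance of Expander Graphs}\label{sec:upper}

\begin{theorem}\label{thm:main} (Security index theorem of expanders) Let $d\geq3$ and $2\sqrt{d-1}\leq\lambda<d$. A number is the limit of $\theta(G_i)$ for some $\lambda$-expander sequence if and only if it lies in
$$\left[\frac2d,\ \frac{\Psi_d(\mu)}{d}\right].$$
\end{theorem}

The proof has two parts. In this section we show that every limit lies in the interval. In Section \ref{sec:lifts} we show that every point of the interval occurs. The first part rests on the following form of the argument in \cite{K1995,HMMP2024}.

\begin{lemma}\label{lem:small} For every $\mu'>\mu$, there is a $\delta>0$ with the following property. If $G$ is $d$-regular with $n$ vertices, $\lambda_2(G)\leq\lambda+\delta$, and $1\leq|S|\leq\delta n$, then $\rho(G[S])\leq\mu'$.
\end{lemma}

\begin{proof}
Let $\lambda'=\mu'+(d-1)/\mu'>\lambda$ and $\kappa=(d-1)/\mu'^2<1$. Suppose that $H=G[S]$ has $\rho(H)>\mu'$. Put $u=1/\rho(H)$ and $x=1/u+(d-1)u$. Then $x\geq\lambda'$ and $(d-1)u^2\leq\kappa$. By Lemma \ref{lem:bethe}, there is an $f\neq0$ with $\Delta_H(u)f=0$.

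Attach infinite trees to the vertices of $H$ so that all degrees become $d$. Call the resulting graph $\widehat H$. The inclusion of $H$ in $G$ extends to a locally bijective map $\pi:\widehat H\to G$. Fix a depth $h$. At a vertex of depth $j$ below $v\in S$, let $\widehat f$ be $u^jf_v$ if $0\leq j\leq h$, and $0$ otherwise.

On a tree edge with value $a$ at the parent and $b$ at the child, write $2ab=ua^2+b^2/u-(b-ua)^2/u$. The last term vanishes unless the child has depth $h+1$. Summing over the edges gives
$$x\|\widehat f\|^2-\langle\widehat f,A_{\widehat H}\widehat f\rangle
\leq\frac1u\langle f,\Delta_H(u)f\rangle+d(d-1)^hu^{2h+1}\|f\|^2\leq d\kappa^h\|\widehat f\|^2.$$

For a vertex $v$ of $G$, let $g_v$ be the Euclidean norm of $\widehat f$ on $\pi^{-1}(v)$. Then $\|g\|=\|\widehat f\|$. The edges above any edge of $G$ form a matching. So the Cauchy--Schwarz inequality gives
$$\langle g,A_Gg\rangle\geq\langle\widehat f,A_{\widehat H}\widehat f\rangle\geq(\lambda'-d\kappa^h)\|g\|^2.$$

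On the other hand, $g$ is supported on at most $d^{h+1}\delta n$ vertices. Its projection on the constant vectors therefore has squared norm at most $d^{h+1}\delta\|g\|^2$. Hence
$$\lambda'-d\kappa^h\leq\lambda+\delta+d^{h+2}\delta.$$
This is false if we choose $h$ large and then $\delta$ small, in terms of $d$, $\mu$ and $\mu'$ only.
\end{proof}

\begin{proof} (Proof of Theorem \ref{thm:main}, first part)
Every limit is at least $2/d$ by \cite[Theorem 5.1]{LP2018}. For the upper bound, fix $\mu'>\mu$, take $\delta$ from Lemma \ref{lem:small}, and let $\lambda_2(G)\leq\lambda+\delta$. A module with $|X|\leq\delta n$ satisfies $2e(X)\leq\Psi_d(\mu')|X|$. Any other module satisfies $\ln(n/|X|)\leq\ln(1/\delta)$. By (\ref{eqn:theta}),
$$\theta(G)\leq\frac{\Psi_d(\mu')}{d}+\frac{\ln(1/\delta)}{\ln n}.$$
Let $n\to\infty$. Then let $\mu'$ decrease to $\mu$, using Lemma \ref{lem:cont}.
\end{proof}

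\section{Expanders with Prescribed Modules}\label{sec:tiling}

We say that $H$ \emph{tiles} $G$ if some spanning subgraph of $G$ is a disjoint union of copies of $H$.

\begin{theorem}\label{thm:tiling} (Tiling theorem) Let $d\geq3$ and $2\sqrt{d-1}\leq\lambda<d$. For a graph $H_0$ of maximum degree at most $d$, the following are equivalent:
\begin{enumerate}
\item[(1)] $\rho(H_0)\leq\mu$.
\item[(2)] For every $\varepsilon>0$, some finite cover of $H_0$ tiles arbitrarily large connected $d$-regular graphs $G$ with $\lambda_2(G)\leq\lambda+\varepsilon$.
\end{enumerate}
\end{theorem}

We first choose the cover. Then we complete two copies of it to an expander. Finally we lift this expander without changing the copies.

\subsection{Thin graphs}

\begin{definition} (Thin graph) Let $0<u<1$ and $\eta>0$. A graph $H$ of maximum degree at most $d$ is \emph{$(u,\eta)$-thin} if $u\rho(H)<1$ and $\sum_{\ell\geq1}u^\ell A_H^{(\ell)}(v,v)\leq\eta$ for every vertex $v$.
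\end{definition}

Subgraphs and disjoint unions of thin graphs are thin. If $u\rho(H_0)<1$, then every finite cover of $H_0$ with sufficiently large girth $g$ is $(u,\eta)$-thin. Indeed, the sum in the definition is at most $\sum_{\ell\geq g}u^\ell W_\ell(H_0)$, which is the tail of a convergent series.

For a $(u,\eta)$-thin graph $H$, put
\begin{equation}\label{eqn:xM}
x=\frac1u+(d-1)u+\frac{2d\eta}{u},\qquad
M_H=\Delta_H(u)+2d\eta I=u\bigl[xI-A_H-u(dI-D_H)\bigr].
\end{equation}
Since $0\prec\Delta_H(u)\prec2dI$, we have $M_H\succ(1+\eta)\Delta_H(u)\succ0$. By Lemma \ref{lem:bethe}, it follows that
\begin{equation}\label{eqn:diag}
M_H^{-1}(v,v)<\frac{1}{1-u^2}\quad\text{for every }v.
\end{equation}
Moreover, $M_H$ is positive definite with nonpositive off-diagonal entries, so all entries of $M_H^{-1}$ are nonnegative.

\subsection{Completion of a thin graph}

We regard a vertex $v$ of $H$ as having $d-d_v$ \emph{free slots}.

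\begin{lemma}\label{lem:completion} (Completion Lemma) Let $H$ be $(u,\eta)$-thin with $q\geq2$ free slots. Then the free slots of one copy of $H$ can be matched to those of a second copy so that the resulting $d$-regular multigraph $B$ satisfies $\lambda_2(B)\leq x$.
\end{lemma}

\begin{proof}
Let $Z$ be the $q\times|V(H)|$ incidence matrix between slots and vertices, so that $Z^TZ=dI-D_H$. A matching is a $q\times q$ permutation matrix $P$, and it gives
$$A_B=\begin{pmatrix}A_H&Z^TPZ\\ Z^TP^TZ&A_H\end{pmatrix}.$$
Let $C=xI-A_H$. By (\ref{eqn:xM}), $C-uZ^TZ=M_H/u$, and in particular $C\succ0$. Put
$$R=ZC^{-1}Z^T,\qquad y=\frac1u,\qquad w=\frac{u}{1-u^2}.$$

\emph{Step 1: the resolvent of $R$.} The Woodbury identity gives
$$(yI-R)^{-1}=u\bigl(I+u^2ZM_H^{-1}Z^T\bigr)=:Y.$$
The matrix $Y$ is positive definite, so $R\prec yI$. Its entries are nonnegative. By (\ref{eqn:diag}), its diagonal entries are less than $w$.

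Let $\Pi$ be the orthogonal projection of $\mathbb{R}^q$ onto $\one^\perp$. Let $R_0=\Pi R\Pi$, viewed as an operator on $\one^\perp$. For a positive definite matrix, the inverse of a compression is at most the compression of the inverse. Therefore
$$\tr(yI-R_0)^{-1}\leq\tr Y-\frac1q\one^TY\one\leq\Bigl(1-\frac1q\Bigr)\tr Y<(q-1)w.$$
For a sufficiently small $\tau>0$, the operator $Q=R_0+\tau I$ on $\one^\perp$ thus satisfies
$$0\prec Q\prec yI,\qquad \tr(yI-Q)^{-1}\leq(q-1)w.$$

\emph{Step 2: the choice of $P$.} All eigenvalues of $-Q^{-1}$ are less than $-u$. Also,
$$\tr(-uI+Q^{-1})^{-1}=y^2\tr(yI-Q)^{-1}-(q-1)y\leq(q-1)(y^2w-y)=(q-1)w.$$
Apply Theorem \ref{tool:mss} to the operators $-Q^{-1}$ and $Q$, with $a_1=-u$ and $a_2=y$. Since $y-u-1/w=0$, we obtain a permutation matrix $P$ with $PQP^T\preceq Q^{-1}$ on $\one^\perp$. Equivalently,
$$\|Q^{1/2}PQ^{1/2}\|\leq1.$$

\emph{Step 3: the second eigenvalue.} Let $f=(f_1,f_2)$ satisfy the single linear condition $Zf_1\perp\one$. Put $h_i=Q^{-1/2}\Pi Zf_i$. Since $R_0\preceq Q$, the operator $Q^{-1/2}\Pi ZC^{-1/2}$ has norm at most $1$. Hence $\|h_i\|^2\leq\langle f_i,Cf_i\rangle$. The matrix $P$ commutes with $\Pi$, so
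$$2\langle Zf_1,PZf_2\rangle=2\langle h_1,Q^{1/2}PQ^{1/2}h_2\rangle\leq\langle f_1,Cf_1\rangle+\langle f_2,Cf_2\rangle.$$
This says that $\langle f,A_Bf\rangle\leq x\|f\|^2$. The lemma follows from the Courant--Fischer theorem.
\end{proof}

\subsection{Lifts that keep the modules}

Let $H$ and $B$ be as in Lemma \ref{lem:completion}, and write $2H$ for the union of the two copies of $H$ in $B$. Orient the edges of $B$ arbitrarily. For each edge $e$, choose an independent uniform permutation $\sigma_e$ of $[N]=\{1,\ldots,N\}$.

For each spanning subgraph $F$ of $2H$, we define a cover $G_F$ of $B$ on the vertex set $V(B)\times[N]$. An edge $e=(v,w)$ of $F$ joins $(v,i)$ to $(w,i)$ for every $i$. Any other edge $e=(v,w)$ of $B$ joins $(v,i)$ to $(w,\sigma_e(i))$. We use the same permutations for all $F$.

\begin{lemma}\label{lem:lift} Fix $B$ and $\varepsilon>0$. With probability bounded away from $0$ as $N\to\infty$, all the graphs $G_F$ are simple and satisfy $\lambda_2(G_F)\leq x+\varepsilon$.
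\end{lemma}

\begin{proof}
The multigraph $B$ has no loops, and its parallel edges lie outside $2H$. A class of $j$ parallel edges lifts to distinct edges with probability tending to $e^{-\binom j2}$, by the count of Latin rectangles \cite{EK1946}. The classes are independent. So all $G_F$ are simple with probability bounded away from $0$.

There are finitely many $F$, so it remains to prove the eigenvalue bound for one $F$ with probability $1-o(1)$. The functions that are constant on fibres carry the spectrum of $B$. On their orthogonal complement, by Theorem \ref{tool:bc}, the norm of $A_{G_F}$ tends in probability to $\|A_T\|$ for the following infinite graph $T$. Let $\Gamma$ be the free group generated by the edges outside $F$. The vertex set of $T$ is $V(B)\times\Gamma$. Each layer $V(B)\times\{g\}$ carries a copy of $F$. An edge $e=(v,w)$ outside $F$ joins $(v,g)$ to $(w,eg)$.

Contracting the layers of $T$ gives a tree, which we root. Let $f$ be a finitely supported function on $T$. On an edge between layers, with value $a$ in the parent layer and $b$ in the child layer, use $2ab\leq ua^2+b^2/u$. Let $f_g$ be the restriction of $f$ to layer $g$. Let $b_g$ be its value at the end of the edge from the parent layer, with $b_g=0$ for the root. By (\ref{eqn:xM}),
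$$x\|f\|^2-\langle f,A_Tf\rangle\geq\frac1u\sum_{g\in\Gamma}\Bigl[\langle f_g,M_Ff_g\rangle-(1-u^2)b_g^2\Bigr].$$
The Cauchy--Schwarz inequality gives $f_g(v)^2\leq M_F^{-1}(v,v)\langle f_g,M_Ff_g\rangle$ for every $v$. Since $F$ is thin, (\ref{eqn:diag}) shows that each bracket is nonnegative. The entries of $A_T$ are nonnegative, so $\|A_T\|\leq x$.
\end{proof}

\begin{proof} (Proof of Theorem \ref{thm:tiling})
Assume (1), and take $\varepsilon>0$ with $\lambda+3\varepsilon<d$. Let $u=1/(\mu+\varepsilon)$ and $\eta=u\varepsilon/(2d)$. Then $x\leq\lambda+2\varepsilon$. Let $H$ be a $(u,\eta)$-thin cover of $H_0$ with at least two sheets. Since $\rho(H_0)<d-1$, the graph $H_0$ is not $d$-regular, and so $H$ has at least two free slots.

By Lemmas \ref{lem:completion} and \ref{lem:lift}, for every large $N$ there is a simple $d$-regular graph $G_{2H}$ with $\lambda_2(G_{2H})\leq\lambda+3\varepsilon<d$. It is connected, and $H$ tiles it. This proves (2).

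Conversely, assume (2). Fix $\mu'>\mu$, and take $\varepsilon=\delta$ from Lemma \ref{lem:small}. When $G$ is large, the vertex set $S$ of one tile has size at most $\delta n$. Then $\rho(H_0)\leq\rho(G[S])\leq\mu'$. This proves (1).
\end{proof}

\section{Security Index of Random Lifts}\label{sec:lifts}

We now pass from the tiled lift to the fully random lift $G_\emptyset$, in which $F$ has no edges. The latter has the least possible index.

\begin{lemma}\label{lem:random} Fix $B$, and let $n=N|V(B)|$. With probability $1-o(1)$ as $N\to\infty$, every nonempty set $S$ of vertices of $G_\emptyset$ satisfies
$$e(S)\ln\frac{n}{|S|}\leq|S|\bigl(\ln n+\sqrt{\ln n}\bigr).$$
\end{lemma}

\begin{proof}
Let $n_0=|V(B)|$ and $s=|S|$. If $s>N/2$, then the left side is at most $ds\ln(2n_0)$, and the inequality holds for large $N$.

Let $s\leq N/2$, and let $j$ be the least integer with $j\ln(n/s)>s(\ln n+\sqrt{\ln n})$. We may assume that $j\leq ds/2$, since $e(S)\leq ds/2$. At most $ds$ edges have their tail in $S$. Reveal the heads of any $j$ of them in turn. Each lies in $S$ with conditional probability at most $s/(N-s)\leq2n_0s/n$. So the expected number of sets of size $s$ with $e(S)\geq j$ is at most
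$$\Bigl(\frac{en}{s}\Bigr)^s2^{ds}\Bigl(\frac{2n_0s}{n}\Bigr)^j\leq\Bigl(Ke^{-\sqrt{\ln n}}\Bigr)^s,$$
where $K$ depends only on $d$ and $n_0$. The sum over $s\geq1$ tends to $0$.
\end{proof}

\begin{proof} (Proof of Theorem \ref{thm:main}, second part)
Fix $\theta^*\in[2/d,\Psi_d(\mu)/d]$ and a small $\varepsilon>0$. Choose $H_0$ of maximum degree at most $d$ with $\rho(H_0)\leq\mu$ and $\overline d(H_0)\geq\Psi_d(\mu)-\varepsilon$. Construct $H$ and $B$ as in the proof of Theorem \ref{thm:tiling}, taking $H$ so large that $B$ has at least $1/\varepsilon$ edges. For large $N$, choose the permutations so that the conclusions of Lemmas \ref{lem:lift} and \ref{lem:random} both hold. Then every $G_F$ is simple and connected, and $\lambda_2(G_F)\leq\lambda+3\varepsilon$. By (\ref{eqn:theta}), we have the following for large $N$:

\begin{enumerate}
\item[(i)] $\theta(G_\emptyset)\leq2/d+\varepsilon$. This follows by summing the inequality of Lemma \ref{lem:random} over the modules.

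\item[(ii)] $\theta(G_{2H})\geq\Psi_d(\mu)/d-\varepsilon$. Indeed, the modules $V(B)\times\{i\}$ give at least $(\overline d(H_0)/d)\ln N/\ln n$.

\item[(iii)] Adding one edge to $F$ changes $\theta(G_F)$ by at most $\varepsilon$. Indeed, this moves at most $N$ of the $N|E(B)|$ edges. For any partition, each edge contributes between $0$ and $1/(N|E(B)|)$ to the sum in (\ref{eqn:theta}).
\end{enumerate}

Add the edges of $2H$ to $F$ one at a time. By (i)--(iii), some $G_F$ along the way satisfies $|\theta(G_F)-\theta^*|\leq\varepsilon$. Letting $\varepsilon\to0$ gives the required sequence. This completes the proof of Theorem \ref{thm:main}.
\end{proof}

The same results settle the problem for a single set.

\begin{corollary}\label{cor:kahale} (Optimal form of Kahale's bound) Let $(G_i)$ be a $\lambda$-expander sequence, and let $S_i$ be a nonempty set of $o(|V(G_i)|)$ vertices of $G_i$. Then $\limsup_i\overline d(G_i[S_i])\leq\Psi_d(\mu)$. Equality holds for some choice of the graphs and the sets.
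\end{corollary}

\begin{proof}
The bound follows from Lemmas \ref{lem:small} and \ref{lem:cont}. For equality, apply Theorem \ref{thm:tiling} to graphs whose average degrees tend to $\Psi_d(\mu)$, and let $S_i$ be the vertex set of one tile.
\end{proof}

\section{Values of the Extremal Density}\label{sec:values}

If $\mu$ is an integer, then the $(\mu+1)$-regular graphs turn out to be extremal. Otherwise different degrees must be mixed, and this has a cost. For $1<\mu<d-1$, put
$$u=1/\mu,\qquad k=\lfloor\mu\rfloor+1,\qquad\beta=\mu-\lfloor\mu\rfloor,$$
so that $\mu+1=k+\beta$ and $k+1\leq d$. Define
$$t=\max\left\{\frac{k+1}{k+1-(1-u)(1-\beta)},\ 1+\frac{(1-u)\beta}{k}\right\},$$
$$j_-=\frac{(1-u)\beta}{t-1},\qquad j_+=\frac{(1-u)(1-\beta)t}{t-1}.$$
Then $1<t<\mu$, $j_+\leq k+1$ and $j_-\leq k$. We have $j_+=k+1$ if the first term attains the maximum, and $j_-=k$ if the second does.

\begin{theorem}\label{thm:values} (Density theorem) Let $1<\mu<d-1$.
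\begin{enumerate}
\item[(1)] We have
$$\Psi_d(\mu)\leq k+\frac{\beta}{\beta+(1-\beta)t}.$$
In particular, $\Psi_d(\mu)<1+\mu$ unless $\mu$ is an integer.

\item[(2)] Equality holds in (1) whenever $j_-$ and $j_+$ are integers. For $3\leq k\leq d-1$, this happens for at least $2k+1$ values of $\mu$ in $[k-1,k)$. For every $k$, it gives
$$\Psi_d(\mu)=\mu+1\ \text{ if $\mu$ is an integer},\qquad
\Psi_d(\mu)=\frac{2k(k+1)}{2k+1}\ \text{ if }\mu^2=k(k-1).$$

\item[(3)] With an absolute implied constant,
$$\Psi_d(\mu)=1+\mu-\frac{\beta(1-\beta)\max\{\beta,1-\beta\}}{\mu}+O(\mu^{-2}).$$
\end{enumerate}
\end{theorem}

In the two displayed cases of (2), the upper bound can also be deduced from the estimate of Alon, Hoory and Linial \cite{AHL2002} for the number of non-backtracking walks.

\begin{proof}
For (1). Let $\rho(H)\leq\mu$. By Lemma \ref{lem:bethe}, every vector $f$ satisfies
$$0\leq\frac{\langle f,\Delta_H(u)f\rangle}{u(1-u)}=\sum_v(\mu+1-d_v)f_v^2+\frac1{1-u}\sum_{vw\in E(H)}(f_v-f_w)^2.$$
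Call $v$ large if $d_v>k$, and small otherwise. Let $f$ be $t$ on the large vertices and $1$ on the small ones. Let $m'$ be the number of edges between the two classes, and put $c=(t-1)^2/(1-u)$. Then
\begin{equation}\label{eqn:test}
\sum_v(d_v-\mu-1)f_v^2\leq cm'.
\end{equation}
We distinguish two cases.

\begin{enumerate}
\item[(i)] If $j_+=k+1$, then $c(k+1)=(1-\beta)t(t-1)$. Bound $m'$ by the total degree of the large vertices. Put $\varphi(j)=j-\mu-1$ for $j\leq k$, and $\varphi(j)=(j-\mu-1)t^2-cj$ for $j>k$.

\item[(ii)] If $j_-=k$, then $ck=\beta(t-1)$. Bound $m'$ by the total degree of the small vertices. Put $\varphi(j)=(j-\mu-1-cj)/t$ for $j\leq k$, and $\varphi(j)=(j-\mu-1)t$ for $j>k$.
\end{enumerate}

In both cases, (\ref{eqn:test}) gives $\sum_v\varphi(d_v)\leq0$. Also, $\varphi(k)=-\beta$ and $\varphi(k+1)=(1-\beta)t$. The slope of $\varphi$ is at most $1$ for $j\leq k$, and at least $t$ for $j\geq k+1$. In case (i), the latter holds because $c\leq t(t-1)$. Between $k$ and $k+1$ the slope is $\sigma=\beta+(1-\beta)t\in[1,t]$. Thus $\varphi(j)\geq\sigma(j-k)-\beta$ for every integer $j$. Averaging over the vertices gives $\overline d(H)\leq k+\beta/\sigma$.

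\medskip

For (2). Take $2j_-$ vertices of degree $k+1$ and $2j_+$ vertices of degree $k$. Give each vertex of the first class $j_+$ edges to the second class, and each vertex of the second class $j_-$ edges to the first. Label these edges $t$ towards the first class and $1/t$ towards the second. Pair the remaining slots within each class, with label $1$.

Then (\ref{eqn:label}) holds with equality at every vertex, and all labels exceed $u$. By Lemma \ref{lem:label}, a simple cover of this multigraph has growth rate at most $\mu$. Its average degree is $k+j_-/(j_-+j_+)=k+\beta/\sigma$.

If $\mu$ is an integer, then $(j_-,j_+)=(0,k+1)$. If $\mu^2=k(k-1)$, then both terms in the definition of $t$ equal $\mu(k+1)/k^2$, and so $(j_-,j_+)=(k,k+1)$. This gives the two displayed values.

Finally, let $k\geq3$. As $\beta$ runs from $0$ to $1$, the pair $(j_-,j_+)$ moves continuously from $(0,k+1)$ towards $(k,0)$, and it always has $j_+=k+1$ or $j_-=k$. So it passes through $(0,k+1),\ldots,(k,k+1)$ and through $(k,k),\ldots,(k,1)$. These are $2k+1$ points.

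\medskip

For (3). We may assume that $k\geq10$. Let $p=\min\{\beta,1-\beta\}$. The claim is that
$$\Psi_d(\mu)=k+\beta-\frac{p(1-p)^2}{k}+O(k^{-2}).$$
Since $t-1=(1-p)/k+O(k^{-2})$, the upper bound follows from (1).

For the lower bound, we use two classes of vertices, $X$ and $Y$. Their degrees are $k+1$ and $k$ respectively if $\beta\leq1/2$, and $k$ and $k+1$ otherwise. Let $b_X$ and $b_Y$ be the right sides of (\ref{eqn:label}) for these degrees. Then
$$b_X=\mp(1-u)(1-p),\qquad b_Y=\pm(1-u)p,$$
where the upper signs apply if $\beta\leq1/2$. Put
$$a=k-4,\qquad \tau=-\frac{b_X}{a+b_X},\qquad
\gamma_0=\frac{b_Y}{\tau}-2\tau=\frac{p}{1-p}(a+b_X)-2\tau.$$
We have $0<|\tau|\leq1/(k-5)$ and $\gamma_0<k-2$. If $\gamma_0\leq0$, then $\beta=p=O(k^{-2})$, and a $k$-regular graph suffices. Otherwise, choose a rational $\gamma\in(0,k-2)$ with $|\gamma-\gamma_0|\leq1/k$ and $\gamma\tau\leq\gamma_0\tau$. Then $\gamma\tau+2\tau^2\leq b_Y$.

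Choose an even $L\geq4$ such that $L\gamma/a$ is an even integer. Let $Y=\mathbb{Z}/L\mathbb{Z}$ and $|X|=L\gamma/a$. For $y\in Y$, put $s_y=\tau(y\gamma-\lfloor y\gamma\rfloor)$ and $j_y=\lfloor(y+1)\gamma\rfloor-\lfloor y\gamma\rfloor\leq k-2$. We add three kinds of edges:

\begin{enumerate}
\item[(i)] Each vertex of $X$ has $a$ edges to $Y$, and each $y\in Y$ has $j_y$ edges to $X$. Their labels are $1+b_X/a$ towards $Y$, and the reciprocal $1+\tau$ towards $X$.
\item[(ii)] Each $y$ is joined to $y+1$, with label $e^{s_{y+1}}$ in this direction.
\item[(iii)] The remaining slots are even in number. They are paired arbitrarily, with label $1$.
\end{enumerate}

On $X$, (\ref{eqn:label}) holds with equality. At $y\in Y$, we have $j_y\tau=\gamma\tau-s_{y+1}+s_y$. Since $e^s-1\leq s+s^2$ for $|s|\leq1$, the left side of (\ref{eqn:label}) is
$$j_y\tau+(e^{s_{y+1}}-1)+(e^{-s_y}-1)\leq\gamma\tau+2\tau^2\leq b_Y.$$
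All labels are at least $4/5>u$. So a simple cover has growth rate at most $\mu$, by Lemma \ref{lem:label}. The fraction of its vertices that lie above $X$ is
$$\frac{\gamma}{\gamma+a}=p+p(1-p)\frac{b_X}{a}+O(k^{-2})=p\mp\frac{p(1-p)^2}{k}+O(k^{-2}).$$
For either sign, this gives the required average degree.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:values}, with $\mu=\sqrt{d-1}$, give the following.

\begin{corollary}\label{cor:ram} (Security index of near-Ramanujan graphs) For $d\geq3$, the limits of the security index along near-Ramanujan sequences of degree $d$ form an interval $[2/d,\theta_d]$, where:
\begin{enumerate}
\item[(1)] If $d-1$ is a square, then $\theta_d=(1+\sqrt{d-1})/d$. Otherwise $\theta_d$ is strictly smaller than this number.
\item[(2)] If $d-1=k(k-1)$ for an integer $k\geq2$, then $\theta_d=2k(k+1)/((2k+1)d)$. In particular, $\theta_3=4/5$ and $\theta_7=24/49$.
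\item[(3)] If $\beta$ is the fractional part of $\sqrt{d-1}$, then
$$\theta_d=\frac{1+\sqrt{d-1}}{d}-\frac{\beta(1-\beta)\max\{\beta,1-\beta\}}{d\sqrt{d-1}}+O(d^{-2}).$$
\end{enumerate}
\end{corollary}

We finish by showing that the endpoint in Theorem \ref{thm:main} can always be approximated to any prescribed accuracy. Return to the range $\sqrt{d-1}\leq\mu<d-1$. For $\xi>0$, let $\mu_\xi$ be the larger root of $z+(d-1)/z=\lambda+d\xi$. Then $\mu_\xi$ decreases to $\mu$ as $\xi\to0$.

A \emph{star} is a multiset of $s\leq d$ numbers from $\{e^{j\xi}:j\in\mathbb{Z}\}\cap[1/\mu,\mu]$ whose sum is at most $\mu_\xi+(s-1)/\mu_\xi$. There are finitely many stars. Let $\Lambda_\xi$ be the largest mean size of a random star, subject to the condition that $r$ and $1/r$ have the same mean multiplicity for every $r$. This is a finite linear program with integer coefficients.

\begin{theorem}\label{thm:lp} (Linear programs for the extremal density) For $\sqrt{d-1}\leq\mu<d-1$ and $\xi>0$,
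$$\Psi_d(\mu)\leq\Lambda_\xi\leq\frac{\mu_\xi}{\mu}\Psi_d(\mu).$$
\end{theorem}

\begin{proof}
Let $H$ have maximum degree at most $d$ and $\rho(H)\leq\mu$. Take the labelling from Lemma \ref{lem:label}(2), and round the logarithm of each label towards $0$ to a multiple of $\xi$. Reciprocal labels stay reciprocal, and no label grows by more than $\xi$. At a vertex of degree $s$, the new labels sum to at most
$$\mu+\frac{s-1}{\mu}+d\xi\leq\mu_\xi+\frac{s-1}{\mu_\xi}.$$
So the labels at a uniformly random vertex form a feasible random star, and $\overline d(H)\leq\Lambda_\xi$.

Conversely, take a rational optimal solution. Use an even number of copies of each star, in the proportions that the solution prescribes. Regard each copy as a vertex and its members as labelled slots, and pair the slots labelled $r$ with those labelled $1/r$. This gives a multigraph of average degree $\Lambda_\xi$ with a $\mu_\xi$-labelling whose labels exceed $1/\mu_\xi$. Applying Lemma \ref{lem:label}(1) to a simple cover gives $\Lambda_\xi\leq\Psi_d(\mu_\xi)$. The theorem follows from Lemma \ref{lem:cont}.
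\end{proof}

\section{Conclusions and Discussion}\label{sec:con}

We determined the limiting security indices of regular graphs with a fixed degree and a given asymptotic bound on the second largest eigenvalue. The lower bound $2/d$ of Li and Pan is attained. The largest index is $\Psi_d(\mu)/d$, and every value in between occurs. For near-Ramanujan sequences of large degree, the two ends differ by a factor of about $\sqrt d/2$. So an asymptotically optimal spectral gap leaves a wide choice of resistance. The reason is the tiling theorem: up to passing to a cover, the growth rate is the only obstruction to using a graph as the module of an expander.

Two questions remain. First, we have no closed form for $\Psi_d(\mu)$ outside the cases of Theorem \ref{thm:values}(2). The smallest near-Ramanujan case that is not covered is $d=4$. Second, our construction has an $o(1)$ error in $\lambda_2$, and it does not control the least eigenvalue. The upper bound $\theta_d+o(1)$ applies to graphs that are exactly Ramanujan, but we do not know whether they can attain it.

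\section*{Appendix A: Algebraic and Probabilistic Tools}

\begin{tool}\label{tool:mss} (Marcus, Spielman and Srivastava \cite{MSS2018,MSS2022}) Let $q\geq2$ and $w>0$. Let $A_1$ and $A_2$ be symmetric operators on $\one^\perp\subset\mathbb{R}^q$. Suppose that $A_i\prec a_iI$ and $\tr(a_iI-A_i)^{-1}\leq(q-1)w$ for $i=1,2$. Then there is a $q\times q$ permutation matrix $P$ such that, on $\one^\perp$,
$$A_1+PA_2P^T\preceq\Bigl(a_1+a_2-\frac1w\Bigr)I.$$
\end{tool}

This combines three published statements. Let $p_i$ be the characteristic polynomial of $A_i$. Extend both operators to $\mathbb{R}^q$ by giving $\one$ a sufficiently negative eigenvalue, and let $P$ be uniformly random.

\begin{enumerate}
\item[(i)] With positive probability, the largest eigenvalue of $A_1+PA_2P^T$ is at most the largest root of its expected characteristic polynomial \cite{MSS2018}.
\item[(ii)] Apart from the linear factor that belongs to $\one$, this polynomial is the finite free convolution $p_1\boxplus p_2$ \cite{MSS2018}.
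\item[(iii)] For a real-rooted $p$ of degree $q-1$, let $K_p(w)$ be the point to the right of all roots at which $p'/p=(q-1)w$. Then $K_{p_1\boxplus p_2}(w)\leq K_{p_1}(w)+K_{p_2}(w)-1/w$ \cite{MSS2022}.
\end{enumerate}

The hypotheses of Theorem \ref{tool:mss} say that $K_{p_i}(w)\leq a_i$.

\begin{tool}\label{tool:bc} (Bordenave and Collins \cite{BC2019}) Let $E_0,\ldots,E_j$ be fixed real $m\times m$ matrices, with $E_0$ symmetric. Let $P_1,\ldots,P_j$ be independent uniform $N\times N$ permutation matrices. As $N\to\infty$, the norm of
$$E_0\otimes I+\sum_{i=1}^j\bigl(E_i\otimes P_i+E_i^T\otimes P_i^T\bigr)$$
on $\mathbb{R}^m\otimes\one^\perp$ converges in probability. The limit is the norm of the same expression with the $P_i$ replaced by the generators of the free group of rank $j$, acting in its left regular representation.
\end{tool}

\end{document}
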